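# Recursive Hard Thresholding for Robust Regression at the Cost of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with Gaussian covariates in which an oblivious adversary corrupts almost all responses. The fast estimators known for this problem need more iterations as the corruptions or the regression vector grow, and the model bounds neither. We give a parameter-free estimator that attains the optimal error, and is exact in the absence of noise, using $\tilde O(np+p^\omega)$ arithmetic operations on every input. Up to logarithms, this is the best bound known for least squares on clean data. The main ingredient is a recursive form of hard thresholding. It recovers a $k$-sparse vector of arbitrary dynamic range from any $m\times N$ restricted isometry in $\tilde O(mNk^{\omega-2})$ operations, improving on $O(mNk)$. The estimator extends to sparse regression. We also show that the saving cannot come from using few iterations. For inputs of size $\Delta$, algorithms that compare residuals need $\Omega(\min\{p,\log\Delta\}/\log n)$ rounds, and this is tight.

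## 1 Introduction

Suggala, Bhatia, Ravikumar and Jain (2019) set three goals for regression with oblivious response corruptions: a near-optimal statistical rate, tolerance of a $1-o(1)$ fraction of corruptions, and a cost close to that of ordinary least squares (OLS). Their algorithm, AdaCRR, alternates between discarding large residuals and refitting. It runs for about $\log(n\|w_0-w^*\|_\Sigma/\sigma)$ iterations, each on a fresh batch of samples.

The starting point $w_0$ is the OLS fit to corrupted data. By enlarging the corruptions, the adversary can therefore make this iteration count as large as it likes. Starting from zero only replaces the size of the corruptions by the size of $w^*$. When $\sigma=0$, the count is infinite.

This reflects a real obstacle. Suppose the corruptions have sizes $M,M^2,M^3,\dots$ for a huge $M$. A least squares fit is then dominated by the largest corruption it includes, and the smaller ones do not stand out among its residuals. The outliers must be uncovered a few at a time. This suggests the following question.

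*Can robust regression be solved at the arithmetic cost of least squares, whatever the magnitudes in the data?*

We show that it can. We also show that thresholding cannot avoid the sequential obstacle: about $p/\log n$ rounds are needed, even with 1% corruptions. If every round reads the whole data set, the cost is $\tilde\Omega(np^2)$. Our algorithm performs $\tilde O(p)$ rounds, but most of them act on very small sketches. The $h$ largest outliers can be located from $\tilde O(h)$ random linear measurements. We find the larger half of the outliers recursively, eliminate them with one block operation, and then recurse on the smaller half.

**Paper Organization.** Section 2 states the problem and the main results, and Section 3 reviews earlier work. Sections 4 and 5 describe and analyze the algorithm. Section 6 treats sparse regression, and Section 7 determines the number of rounds. The remaining proofs are in the appendices.

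## 2 Problem Setup and Main Results

We observe independent covariates $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$ unknown, and responses
$$y=Xw^*+\eta,\qquad \eta=\epsilon+b^*.$$
The noise $\epsilon$ and the corruption $b^*$ are independent of $X$. We condition on $\eta$ and assume only that, for some $\sigma\ge0$ and $\delta\in(0,1]$,
$$|\{i:|\eta_i|\le\sigma\}|\ge\delta n. \tag{1}$$

This covers the model of Suggala et al. Suppose $\|b^*\|_0\le\alpha n$, and the $\epsilon_i$ are independent of each other and of $b^*$, with second moments at most $\sigma_0^2$. Then (1) holds with $\sigma=2\sigma_0$ and $\delta=(1-\alpha)/2$, except with probability $e^{-(1-\alpha)n/8}$. Condition (1) also covers i.i.d. noise with no moments, with $\sigma$ the median of $|\epsilon_i|$ and $\delta=1/4$.

**Model of computation.** We count additions, subtractions, multiplications, divisions and comparisons of real numbers, and draws of random integers. We make no claim about bit complexity or floating-point behavior. Let $\omega\in(2,3]$ be any exponent for which $p\times p$ matrices can be multiplied, and hence inverted, in $O(p^\omega)$ operations. For instance, $\omega=2.38$ is allowed.

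**Notation.** Write $\mathrm{err}(w)=\|w-w^*\|_\Sigma$, where $\|u\|_\Sigma^2=u^T\Sigma u$. Unmarked norms are Euclidean or spectral. The $j$-th smallest of the $|v_i|$ is $v_{[j]}$, and $\mathcal H_k(v)$ keeps the $k$ entries of $v$ of largest magnitude. A set subscript selects rows of $X$ but columns of $A$, and $A^+$ is the pseudoinverse. The constants $c,C$ are universal, $C_\kappa$ depends only on $\kappa$, and $\tilde O$ hides powers of logarithms of the dimensions.

### 2.1 Main Results

**Theorem 1 (Robust Regression).** *Algorithm 2 takes only $(X,y)$ as input and performs $\tilde O(np+p^\omega)$ operations. If (1) holds and $n\ge C(p+\log n)/\delta^2$, then with probability at least $1-n^{-6}$ its output satisfies*
$$\|\hat w-w^*\|_\Sigma\le C\,\frac{\sigma}{\delta}\sqrt{\frac{p+\log n}{n}}.$$

**Remarks.** a) No bound depends on $\|w^*\|$, $\|b^*\|$ or the condition number of $\Sigma$. If $\sigma=0$, the output is exactly $w^*$.

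b) For $p\ge\log n$, the error is optimal under (1) up to a constant (d'Orsi, Novikov and Steurer, 2021). The fraction of corruptions may be as large as $1-C\sqrt{(p+\log n)/n}$.

c) Up to logarithms, the cost equals that of the fastest known least squares solvers for dense matrices (Nelson and Nguyen, 2013). Without fast matrix multiplication it is $\tilde O(np+p^3)$.

The table compares fast estimators. In it, $\Delta$ denotes the initial error divided by $\sigma$.

| Method | Error | Cost | Effect of $\Delta$ |
|---|---|---|---|
| Suggala et al. (2019) | near-optimal if $\delta\gtrsim1/\log\log n$ | $\tilde O(\log(n\Delta))$ OLS solves | $\log\Delta$ factor in iterations and samples |
| d'Orsi, Novikov and Steurer (2021), medians | near-optimal | $O(np)$ if $\Sigma=I$, otherwise $\tilde O(np^2)$ | must be bounded in advance; $\log\Delta$ factor in samples |
| This paper | optimal | $\tilde O(np+p^\omega)$ | none |

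Theorem 1 rests on a result for deterministic matrices. Call $A$ **$(\kappa,K)$-regular** if
$$\kappa^{-1}\|v\|^2\le\|Av\|^2\le\kappa\|v\|^2\quad\text{for all $K$-sparse }v.$$

**Theorem 2 (Sparse Recovery).** *Fix $\kappa\ge1$. Let $1\le k\le N/2$, and let $A\in\mathbb R^{m\times N}$ be $(\kappa,C_\kappa k)$-regular. Let $s=Ab+e$, where $b$ is $k$-sparse and $e$ is arbitrary. Given $A,s,k,\kappa$ and $\pi\in(0,1)$, one can compute a $k$-sparse $z$ such that*
$$\|z-b\|\le C_\kappa\|e\|$$
*with probability at least $1-\pi$, in $C_\kappa\, mNk^{\omega-2}\,\mathrm{polylog}(N/\pi)$ operations.*

**Remarks.** a) The best earlier bound we know that is independent of $\|b\|/\|e\|$ is $O(mNk)$ (Needell and Tropp, 2009, Theorem 2.2 and Remark 2.6). Theorem 2 reduces the factor $k$ to $k^{0.38}$.

b) A signal that is only approximately sparse is handled by moving its tail into $e$.

## 3 Related Work

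**Oblivious corruptions.** Hard thresholding for robust regression was analyzed by Bhatia et al. (2015, 2017) and by Suggala et al. (2019). The optimal rate under (1) is due to d'Orsi, Novikov and Steurer (2021), who obtain it from the Huber estimator. The sparse case is treated by d'Orsi, Liu et al. (2021). We match these rates, and our contribution is the cost of attaining them.

The stochastic gradient method of Pesme and Flammarion (2020) has guarantees that depend on the initial error. The descent method of Compton and Schramm (2026), for heteroskedastic noise, takes a bound on $\|w^*\|$ that enters its cost logarithmically. Diakonikolas et al. (2025) give evidence that efficient algorithms need a sample size quadratic in $1/\delta$ even when $\sigma=0$.

**Operation counts independent of magnitudes.** Linear programs can be solved in a number of operations that depends only on the constraint matrix (Vavasis and Ye, 1996; Dadush, Natura and Végh, 2020). This applies to $\ell_1$ regression, but the bounds are polynomials of high degree in $n$. In sparse recovery, CoSaMP and orthogonal matching pursuit finish after $O(k)$ iterations, each of which multiplies by the full matrix (Needell and Tropp, 2009; Zhang, 2011).

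**Ideas we borrow.** Our recursion has the shape of the half-GCD algorithm (Schönhage, 1971) and of block elimination (Bunch and Hopcroft, 1974). Random sketches play the role that leading digits play in the former. It uses three known ingredients:

- iterative hard thresholding with relaxed sparsity (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014);
- the preservation of restricted isometries by random maps (Baraniuk et al., 2008);
- their preservation when columns are projected out (Davenport and Wakin, 2010).

The reduction from regression to sparse recovery is that of Candès and Tao (2005). Our local update is the one-step Huber estimator of Bickel (1975), with an adaptive threshold. Placing a threshold in an interval that contains few residuals is the central idea of Suggala et al. Our lower bound combines layered instances for parallel algorithms (Nemirovski, 1994) with geometrically scaled sparse signals (Do Ba et al., 2010).

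## 4 The Algorithm

### 4.1 Peel: Recursive Hard Thresholding

Put $\bar\kappa=2\kappa$, $\lambda=\bar\kappa^{-2}$ and $D=\lceil4/\lambda^2\rceil$. For given $(A,s,k)$, the routine Refine$(z)$ repeats the update
$$z\leftarrow\mathcal H_{Dk}\big(z+\bar\kappa^{-1}A^T(s-Az)\big)$$
$\lceil C_\kappa\log N\rceil$ times. Here $N$ always denotes the original number of columns.

Round the original sparsity up to the form $2^\ell-1$. A call with sparsity $k$ uses a sketch with $m_k$ rows, where $m_k$ is the least perfect square above $C_\kappa\ell^2k\log(N/\pi)$.

> **Algorithm 1: Peel$(A,s,k)$**
> 1. If $k=0$, return $0$. Otherwise write $k=2h+1$.
> 2. Draw $\Phi$ with $m_k$ rows and independent uniform entries $\pm m_k^{-1/2}$. Replace $(A,s)$ by $(\Phi A,\Phi s)$.
> 3. $z^1\leftarrow$ Refine(Peel$(A,s,h)$).
> 4. Let $T$ index the $h+1$ entries of $z^1$ of largest magnitude. Let $P=I-A_TA_T^+$.
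> 5. $z^2\leftarrow$ Peel$(PA_{T^c},Ps,h)$.
> 6. Let $U=\operatorname{supp}z^1\cup T\cup\operatorname{supp}z^2$. Return Refine$(A_U^+s)$, padding with zeros outside $U$.

The first recursive call brings the error within a polynomial factor of the $(h+1)$-st largest entry of $b$. Refine then takes the error below that entry, unless the noise level is reached first. So either $z^1$ is already accurate, or $T$ lies inside the support of $b$ and only $h$ entries remain.

### 4.2 From Sparse Recovery to Regression

Peel can remove only a small constant fraction of outliers. To handle a $1-o(1)$ fraction, we apply it repeatedly to a shrinking active set $S$. Set
$$\zeta=\sqrt{\tfrac{p+\log n}{n}},\quad f=16C_1\zeta,\quad \tilde n=\lceil C_2(p+\log n)\rceil,\quad k=\lfloor c_2\tilde n\rfloor,\quad \gamma=e^{-11}k/\tilde n .$$
The constants are fixed in Appendix B. Let $\hat\Sigma$ be the second-moment matrix of the first $\tilde n$ covariates. Below, $r=y-Xw$ is the residual vector at $w$.

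**Jump$(S)$.** Draw a uniform subset $J\subseteq S$ of size $\tilde n$, and let $A=I-X_JX_J^+$. Compute $z$ from $(A,Ay_J,k)$ by Theorem 2, with $\kappa=2$ and $\pi=n^{-10}$. Return $X_J^+(y_J-z)$.

**Descend$(w)$.** Repeat the following step $\lceil6\log_2n\rceil$ times. Let $\hat F(\tau)$ be the fraction of indices with $|r_i|\le\tau$. Among the values $\tau\in\{|r_1|,\dots,|r_n|\}$ with $\hat F(\tau)\ge f$, choose one minimizing $\tau/\hat F(\tau)$. With $\psi_\tau$ denoting clipping to $[-\tau,\tau]$, set
$$w\leftarrow w+\hat\Sigma^{-1}\frac{\hat g(\tau)}{\hat F(\tau)},\qquad \hat g(\tau)=\frac1n\sum_i\psi_\tau(r_i)\,x_i .$$

**Trim$(w,S)$.** Let $\hat q=r_{[j]}$, where $j=\lceil(1-\gamma)|S|\rceil$. Split $[\hat q/4,\hat q/2)$ into $n+1$ equal intervals. Let $\theta$ be the midpoint of one that contains no $|r_i|$. Return $\{i\in[n]:|r_i|\le\theta\}$.

**Select.** From a list of vectors, return one that minimizes $r_{[\lceil fn\rceil]}$.

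> **Algorithm 2**
> 1. $S\leftarrow[n]$.
> 2. For stages $t=1,\dots,\lceil\gamma^{-1}\log n\rceil+1$, set $w_t\leftarrow$ Descend(Jump$(S)$) and then $S\leftarrow$ Trim$(w_t,S)$. Leave the loop early if $|S|<2\tilde n$, if $\hat q=0$, or if a matrix to be inverted is singular.
> 3. Return Descend(Select$(w_1,w_2,\dots)$).

## 5 Analysis

Call $S$ *admissible* if $S=\{i:|\eta_i|\le\theta\}$ for some $\theta\ge\sigma$. There are at most $n$ admissible sets. They do not depend on $X$, and each has at least $\delta n$ elements. Put $q(S)=\eta_{[j]}$ with $j=\lceil(1-\gamma)|S|\rceil$.

We use four properties. The first three are required for all vectors that the algorithm can encounter.

- **(P1)** $\mathrm{err}(\mathrm{Descend}(w))\le n^{-6}\,\mathrm{err}(w)+\varepsilon$, where $\sigma/\sqrt n\le\varepsilon\le\sigma/2$.
- **(P2)** If a list contains a vector of error at most $\rho$, then Select returns one of error at most $\sqrt n(\sigma+\rho)$.
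- **(P3)** $\|X(w-w^*)\|_\infty\le2\sqrt n\,\mathrm{err}(w)$.
- **(P4)** In every stage and for every admissible $S$, $\mathrm{err}(\mathrm{Jump}(S))\le n(q(S)+\sigma)$.

**Theorem 3.** *Suppose (P1)–(P4) hold, $\delta n\ge2\tilde n$, and $n$ exceeds a universal constant. If Algorithm 2 is allowed at least $\lceil\gamma^{-1}\log(1/\delta)\rceil+1$ stages, its output has error at most $2\varepsilon$.*

*Proof.* Consider a stage that starts from an admissible $S$, as the first one does, and let $q=q(S)$. By (P4) and (P1),
$$\mathrm{err}(w_t)\le n^{-5}q+\sigma .$$
If $q\le n^5\sigma$, then $\mathrm{err}(w_t)\le2\sigma$, and we call the stage successful.

Otherwise $\mathrm{err}(w_t)\le2n^{-5}q$, and (P3) gives $\|r-\eta\|_\infty\le n^{-4}q$. Hence $|\hat q-q|\le n^{-4}q$, which implies $\sigma<\theta<q$. Every $|r_i|$ is at distance at least $\hat q/(8(n+1))>n^{-4}q$ from $\theta$. Therefore
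$$\{i:|r_i|\le\theta\}=\{i:|\eta_i|\le\theta\}.$$
The new set is admissible. Since $\theta<q$, it has at most $j-1<(1-\gamma)|S|$ elements.

Admissible sets have at least $\delta n$ elements, so a successful stage occurs within the allowed number. Whatever happens afterwards, the list contains a vector of error at most $2\sigma$. By (P2) and (P1), the final error is at most $3n^{-11/2}\sigma+\varepsilon\le2\varepsilon$. ∎

**Discussion.** Until the first success, the active set belongs to a family of at most $n$ sets determined by $\eta$. Selection by residuals therefore introduces no bias, and all stages can use the same data. Appendix B verifies (P1)–(P4), which proves Theorem 1.

## 6 Robust Sparse Regression

The same scheme applies when $p\gg n$. Jump now recovers the regression vector and the largest corruptions together, and Descend thresholds after each step.

**Theorem 4.** *Fix $\kappa\ge1$. Suppose (1) holds, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|w^*\|_0\le k$, where $\log n\le k\le p$. Suppose $n\ge C_\kappa k\log(np)/\delta^2$. Given $X,y,k,\kappa$, one can compute in $\tilde O(np+pk^{\omega-1})$ operations a vector $\hat w$ such that, with probability at least $1-n^{-6}$,*
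$$\|\hat w-w^*\|_\Sigma\le C_\kappa\frac\sigma\delta\sqrt{\frac{k\log(np)}n}.$$

The cost is nearly linear in the input size once $n\ge k^{\omega-1}$. The proof is in Appendix C.

## 7 How Many Rounds Does Thresholding Need?

An **$(R,Q)$-comparison algorithm** works in $R$ rounds. In each round it chooses at most $Q$ affine functions of $y$ and learns their signs. At the end it outputs an affine function of $y$. All coefficients may depend arbitrarily on $X$, on random coins, and on the signs seen earlier.

Once the earlier selections are known, the residuals of a least squares fit are affine in $y$. Sorting or binning them takes one round with $Q=O(n^2)$. The class therefore contains Torrent, CRR (Bhatia et al., 2015, 2017) and AdaCRR, with hyperparameters fixed in advance. It also contains gradient descent on the Huber or $\ell_1$ loss with preset step sizes.

**Theorem 5.** *Let $\Sigma=I$, $\epsilon\sim\mathcal N(0,I)$ and $n\ge p\ge2$. Call $(w^*,b^*)$ legal if $\|b^*\|_0\le\alpha n$ and $\|w^*\|,\|b^*\|\le\Delta$.*

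*(a) Suppose*
$$R+1\le c\,\frac{\min\{\alpha p,\log\Delta\}}{\log(nQ)} .$$
*Then every $(R,Q)$-comparison algorithm has error greater than $1$, with probability at least $0.9$, on some fixed legal pair.*

*(b) Fix $\alpha<1$ and $a>0$, and let $n\ge p^{1+a}$ be sufficiently large. There is an $(R,n^4)$-comparison algorithm with*
$$R=O\Big(1+\frac{\min\{p,\log\Delta\}}{\log n}\Big)$$
*whose error on every legal pair is $O(\sqrt{(p+\log n)/n})$ with probability $1-o(1)$.*

The proof is in Appendix D. Algorithm 2 is itself a comparison algorithm with $\tilde O(p)$ rounds. For unbounded inputs and constant $\alpha$, its number of rounds is therefore optimal up to logarithms.

## 8 Conclusion

In the arithmetic model, regression with almost all responses obliviously corrupted is as cheap as the best known method for clean data, up to logarithms. Large magnitudes force thresholding to be sequential, but they do not increase the work. It remains open whether methods that are nonlinear in $y$, such as interior point methods, can use polylogarithmically many rounds. We also do not know whether Theorem 2 has a deterministic version.

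## References

- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.
- K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Consistent robust regression. *NeurIPS*, 2017.
- P. Bickel. One-step Huber estimates in the linear model. *JASA*, 1975.
- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *ACHA*, 2009.
- J. Bunch, J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.*, 1974.
- E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
- D. Dadush, B. Natura, L. Végh. Revisiting Tardos's framework for linear programming. arXiv:2009.04942, 2020.
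- M. Davenport, M. Wakin. Analysis of orthogonal matching pursuit using the restricted isometry property. *IEEE Trans. Inf. Theory*, 2010.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
- K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
- T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*, 2021.
- T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.
- M. Fischler, R. Bolles. Random sample consensus. *Commun. ACM*, 1981.
- P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
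- D. Needell, J. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *ACHA*, 2009. arXiv:0803.2392.
- J. Nelson, H. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- S. Pesme, N. Flammarion. Online robust regression via SGD on the $\ell_1$ loss. *NeurIPS*, 2020.
- A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1971.
- A. S. Suggala, K. Bhatia, P. Ravikumar, P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. *COLT*, 2019.
- S. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 2011.

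## Appendix A. Proof of Theorem 2

The standard facts (F1)–(F3) used below are stated in Appendix E.

### A.1 Intermediate Results

**Lemma 6.** *Let $b$ have support $B$ with $|B|\le k\le k'$, and let $W$ be the set of indices kept by $\mathcal H_{k'}(v)$. Then*
$$\|\mathcal H_{k'}(v)-b\|\le\big(1+\sqrt{k/k'}\big)\|(v-b)_{W\cup B}\|.$$

*Proof.* We have $\mathcal H_{k'}(v)-b=(v-b)_{W\cup B}-v_{B\setminus W}$. If $B\setminus W$ is nonempty, then $|W|=k'$ and $|B\setminus W|/|W\setminus B|\le k/k'$. Each entry of $v$ on $B\setminus W$ is no larger in magnitude than each entry on $W\setminus B$, where $b$ vanishes. Hence $\|v_{B\setminus W}\|^2\le(k/k')\|(v-b)_{W\setminus B}\|^2$. ∎

**Lemma 7.** *Let $A$ be $(\bar\kappa,4Dk)$-regular, and let $s=Ab+e$ with $b$ $k$-sparse. Starting from a $2Dk$-sparse $z$, $t$ updates of Refine give error at most*
$$(1-\lambda/2)^t\|z-b\|+4\|e\|/\lambda .$$

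*Proof.* Let $v=z+\bar\kappa^{-1}A^T(s-Az)$. Let $V$ consist of the supports of $z$ and $b$ and the indices kept from $v$, so that $|V|\le4Dk$. Then
$$(v-b)_V=(I-\bar\kappa^{-1}A_V^TA_V)(z-b)_V+\bar\kappa^{-1}A_V^Te .$$
This has norm at most $(1-\lambda)\|z-b\|+\|e\|$. Since $D^{-1/2}\le\lambda/2$, Lemma 6 bounds the new error by $(1-\lambda/2)\|z-b\|+2\|e\|$. Iterating proves the claim. ∎

**Lemma 8.** *If $A$ is $(\kappa',K)$-regular and $P=I-A_TA_T^+$, then $PA_{T^c}$ is $(\kappa',K-|T|)$-regular.*

*Proof.* Let $v$ be supported on at most $K-|T|$ indices outside $T$. Then $\|PAv\|\le\|Av\|$. Also $PAv=A(v+v')$ for some $v'$ supported on $T$, so $\|PAv\|^2\ge\|v+v'\|^2/\kappa'\ge\|v\|^2/\kappa'$. ∎

### A.2 Main Argument

Rounding at most doubles $k$. We may therefore assume that $k=2^\ell-1\le N$ and that $A$ is $(\kappa,4Dk)$-regular.

**The sketches.** In the induction below, some calls are assigned a decomposition $s=Ab+e$ of their input. This decomposition is determined before the call draws its sketch.

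Call a sketch *good* if it preserves, up to a factor $1\pm1/(4\ell)$, the squared norm of $Av$ for every $4Dk$-sparse $v$, and also that of $e$ when one is assigned. Here $A$ and $k$ are the arguments of the call. By (F2) and a union bound over at most $N^{4Dk}+1$ subspaces, each sketch is good with conditional probability at least $1-\pi/N$. There are at most $N$ sketches, so all are good with probability at least $1-\pi$. Assume that they are.

Along any branch of the recursion, the sketches increase the regularity constant by a factor of at most $(1-1/(4\ell))^{-\ell}\le2$. Projections preserve this constant by Lemma 8, and $4Dk-(h+1)\ge4Dh$. So in every call the matrix after step 2 is $(\bar\kappa,4Dk)$-regular. Every call returns a $Dk$-sparse vector, which gives $|U|\le2Dk$. In particular, all the least squares problems have full column rank.

**Accuracy.** Let $C_0=1+8/\lambda$. We show by induction that a call with input $s=Ab+e$, where $b$ is $k$-sparse, has error at most $C_0E$, where $E=\|e\|$. For $k=0$ we have $b=0$, and the claim holds.

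Let $k=2h+1$. From now on $A,s,e$ denote the sketched quantities, so $\|e\|\le2E$. By Lemma 7,
$$\|\mathrm{Refine}(z)-b\|\le\vartheta\|z-b\|+(C_0-1)E. \tag{2}$$
The constant in the iteration count can be chosen so that $\vartheta N$ is below any prescribed positive function of $\kappa$.

Let $\beta$ be the $(h+1)$-st largest of the $|b_i|$, and let $b'=\mathcal H_h(b)$. Then $\|b-b'\|\le\sqrt N\beta$. Assign to the first recursive call the decomposition
$$s=Ab'+\big(e+A(b-b')\big).$$
By induction, its output is within $C_0(2E+\sqrt{\bar\kappa N}\beta)+\sqrt N\beta$ of $b$. By (2),
$$\|z^1-b\|\le\beta/4+C_0E. \tag{3}$$

We claim that $\|b_{U^c}\|\le2C_0E$.

*Case 1: $\beta\le4C_0E$.* Since $U$ contains the support of $z^1$, we have $\|b_{U^c}\|\le\|z^1-b\|\le2C_0E$.

*Case 2: $\beta>4C_0E$.* By (3), $\|z^1-b\|_\infty<\beta/2$. So at least $h+1$ entries of $z^1$ exceed $\beta/2$ in magnitude, and all such entries lie in the support of $b$. Thus $T\subseteq\operatorname{supp}b$, and $b_{T^c}$ is $h$-sparse. Assign to the second call the decomposition
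$$Ps=PA_{T^c}b_{T^c}+Pe .$$
By induction, $\|z^2-b_{T^c}\|\le2C_0E$. The claim follows because $U\supseteq T\cup\operatorname{supp}z^2$.

Finally, $A_U^+s-b_U=A_U^+(A_{U^c}b_{U^c}+e)$. The starting point in step 6 therefore has error at most
$$(1+\bar\kappa)\|b_{U^c}\|+\sqrt{\bar\kappa}\,\|e\|\le C_\kappa E .$$
By (2), the output has error at most $C_0E$, which completes the induction. Thresholding the final output to the original sparsity at most doubles its error.

**Cost.** Regularity forces $m\ge k$. Splitting the matrices into $k\times k$ blocks, the first sketch costs $\tilde O(mNk^{\omega-2})$. Every other matrix in a call of sparsity $2^j-1$ has $\tilde O(2^j)$ rows. The sketch, the projection and the least squares solve of that call cost $\tilde O(N2^{j(\omega-1)})$, and Refine costs $\tilde O(N2^j)$. There are $2^{\ell-j}$ such calls. Summing over $j$ gives $\tilde O(Nk^{\omega-1})$, which is $\tilde O(mNk^{\omega-2})$. In this paragraph $\tilde O$ also hides powers of $\log(1/\pi)$. ∎

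## Appendix B. Proof of Theorem 1

### B.1 Intermediate Results

For $u=w^*-w$, the residuals are $r_i=\eta_i+x_i^Tu$. Write $\hat F_u$ and $\hat g_u$ for the quantities in Descend, and let $F_u=\mathbb E\hat F_u$. Gaussian integration by parts gives
$$\mathbb E\,\hat g_u(\tau)=F_u(\tau)\,\Sigma u .$$

**Lemma 9.** *Let $t\ge1$ and $p+t\le n$. With probability at least $1-e^{-t}$, for all $u,v\in\mathbb R^p$ and $\tau\ge0$,*
$$|\hat F_u(\tau)-F_u(\tau)|\le C\sqrt{\tfrac{p+t}n},\qquad \big|v^T\big(\hat g_u(\tau)-F_u(\tau)\Sigma u\big)\big|\le C\tau\|v\|_\Sigma\sqrt{\tfrac{p+t}n}.$$

*Proof.* We may take $\Sigma=I$. Let $\bar X$ have rows $\bar x_i=(1,x_i)$. Let $\chi$ range over indicators of closed halfspaces of $\mathbb R^{p+1}$, put $\chi_i=\chi(x_i,\eta_i)$, and define
$$Z=\sup_\chi\Big\|\sum_i\big(\chi_i\bar x_i-\mathbb E\chi_i\bar x_i\big)\Big\| .$$
Let $\mathcal V$ be a $1/2$-net of the unit sphere, of size at most $5^{p+1}$. Symmetrization with random signs $\varsigma_i$ gives
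$$\|Z\|_{L^t}\le4\,\Big\|\max_{v\in\mathcal V}Z_v\Big\|_{L^t},\qquad Z_v=\sup_\chi\Big|\sum_i\varsigma_i\chi_i\,\bar x_i^Tv\Big| .$$

Condition on $X$. By (F3), $\mathbb EZ_v\le C\sqrt p\,\|\bar X\|$. By the bounded differences inequality, $Z_v$ has sub-Gaussian deviations of scale $C\|\bar X\|$. So the conditional $L^t$ norm of the maximum is at most $C\sqrt{p+t}\,\|\bar X\|$. By (F1), the $L^t$ norm of $\|\bar X\|$ is at most $C\sqrt n$. Markov's inequality now gives $Z\le C\sqrt{n(p+t)}$ with probability at least $1-e^{-t}$.

Both claims follow from the identities
$$\mathbf 1\{|r|\le\tau\}=\mathbf 1\{r\le\tau\}+\mathbf 1\{r\ge-\tau\}-1,\qquad \psi_\tau(r)=\int_0^\tau\big(\mathbf 1\{r\ge a\}-\mathbf 1\{r\le-a\}\big)\,da.\qquad∎$$

Take $t=10\log n$, and choose $C_1\ge1$ so that $C\sqrt{(p+t)/n}\le C_1\zeta$.

**Lemma 10.** *On the event of Lemma 9, suppose $16C_1\zeta\le f\le\delta/2$. Then (P2) holds. Moreover, for the threshold $\tau$ chosen in Descend, the vector $\xi=\hat g_u(\tau)/\hat F_u(\tau)-\Sigma u$ satisfies*
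$$|v^T\xi|\le2C_1\zeta\Big(\frac{\|u\|_\Sigma}f+\frac\sigma\delta\Big)\|v\|_\Sigma\quad\text{for all }v. \tag{4}$$

*Proof.* Let $\tau_0=\sigma+\|u\|_\Sigma$. By (1), $F_u(\tau_0)\ge0.68\,\delta$, so
$$\hat F_u(\tau_0)\ge\delta/2\ge f. \tag{5}$$
The largest $|r_i|$ not exceeding $\tau_0$ is thus an allowed threshold. Hence the chosen one satisfies $\tau/\hat F_u(\tau)\le2\tau_0/\delta$. By Lemma 9,
$$|v^T\xi|\le C_1\zeta\,\frac{\tau+\|u\|_\Sigma}{\hat F_u(\tau)}\,\|v\|_\Sigma\le C_1\zeta\Big(\frac{2\tau_0}\delta+\frac{\|u\|_\Sigma}f\Big)\|v\|_\Sigma .$$
Since $2/\delta\le1/f$, this gives (4).

For (P2), apply (5) to the vector of error at most $\rho$. It shows that the selected vector has $r_{[\lceil fn\rceil]}\le\sigma+\rho$. If $u\ne0$ is the error vector of the selected one, then
$$\frac f2\le F_u(\sigma+\rho)\le\frac{\sigma+\rho}{\|u\|_\Sigma}.$$
The first inequality is Lemma 9, and the second bounds the Gaussian density. Since $f\ge16/\sqrt n$, (P2) follows. ∎

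**Lemma 11.** *Let $S$ be a fixed admissible set, $k\ge\log n$ and $\gamma=e^{-11}k/\tilde n$. With probability at least $1-n^{-10}$, a uniform $\tilde n$-subset $J\subseteq S$ satisfies $\eta_J=b+e$, where $b$ is $k$-sparse and $\|e\|\le\sqrt{\tilde n}\,q(S)$.*

*Proof.* At most a $\gamma$ fraction of $S$ has $|\eta_i|>q(S)$. The probability that $J$ contains $k$ such indices is at most $\binom{\tilde n}k\gamma^k\le e^{-10k}$. Let $b$ consist of the entries at these indices. ∎

### B.2 Main Argument

Choose $c_2$ small and then $C_2$ large, so that in particular $k\ge\log n$. Then take the constant in Theorem 1 large. This ensures $2f\le\delta$ and $2\tilde n\le\delta n$, and that there are at most $n$ stages. The algorithm is equivariant under linear changes of the covariates, so we analyze it with $\Sigma=I$.

**Properties (P1)–(P3).** By (F1), with probability $1-O(n^{-10})$ we have $\|X\|\le2\sqrt n$ and $\|\hat\Sigma^{-1}-I\|\le1/4$. The first bound gives (P3), and Lemma 10 gives (P2).

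One step of Descend replaces $u$ by $u^+=u-\hat\Sigma^{-1}(u+\xi)$. By (4),
$$\|u^+\|\le\Big(\|\hat\Sigma^{-1}-I\|+\frac{4C_1\zeta}f\Big)\|u\|+\frac{4C_1\zeta\sigma}\delta . \tag{6}$$
The factor multiplying $\|u\|$ is at most $1/2$. So (P1) holds with $\varepsilon=8C_1\zeta\sigma/\delta$, which lies between $\sigma/\sqrt n$ and $\sigma/4$.

**Property (P4).** Fix a stage and an admissible $S$. Then $J$ is independent of $X$, so $X_J$ is a standard Gaussian matrix. Let $K=\lfloor c\tilde n\rfloor$ for a small universal $c$. Apply (F1) and take a union bound over the $\binom{\tilde n}K$ subsets of rows. With probability $1-e^{-\Omega(\tilde n)}$, we get $X_J^TX_J\succeq(\tilde n/2)I$, and every $K$ rows of $X_J$ form a matrix of norm at most $\sqrt{\tilde n}/2$. For $K$-sparse $v$, it follows that
$$\|X_JX_J^+v\|^2\le\frac2{\tilde n}\|X_J^Tv\|^2\le\frac12\|v\|^2 .$$
So $A=I-X_JX_J^+$ is $(2,K)$-regular. For small $c_2$, this is enough for Theorem 2.

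With $b,e$ from Lemma 11, we have $Ay_J=Ab+Ae$. Theorem 2 gives $\|z-b\|\le C\sqrt{\tilde n}\,q(S)$. Therefore
$$\mathrm{err}(\mathrm{Jump}(S))=\|X_J^+(b-z+e)\|\le Cq(S)\le n\,q(S).$$
The total failure probability is at most $n^{-9}$. A union bound over the stages and the admissible sets proves (P4) with probability at least $1-n^{-7}$. Theorem 3 now gives the error bound.

**Cost.** Since $\gamma$ is bounded below by a constant, there are $O(\log n)$ stages. Each Jump costs $\tilde O(\tilde n^\omega)=\tilde O(p^\omega)$, as does computing $\hat\Sigma^{-1}$. There are $O(\log^2n)$ further computations of residuals, sorts and updates, each costing $O(np+n\log n)$. ∎

## Appendix C. Proof of Theorem 4

Let $k$ be the given sparsity, $\zeta=\sqrt{k\log(np)/n}$ and $D'=\lceil4\kappa^4\rceil$. Let $\tilde n$ be the least perfect square above $C_\kappa k\log(np)$, and let $\gamma=e^{-11}k/\tilde n$. All iterates will be $D'k$-sparse.

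Apply Lemma 9 and (F1) to every set of at most $2(D'+1)k$ coordinates, with failure probability $e^{-C_\kappa k\log(np)}$ for each. By a union bound, (P3) and Lemma 10 hold for all $(D'+1)k$-sparse $u$ and $v$. The constant $C_1$ now depends on $\kappa$. Set $f=16\kappa^2C_1\zeta$. This gives (P2) and (P3).

**Descend.** Use the update
$$w\leftarrow\mathcal H_{D'k}\big(w+\kappa^{-1}\hat g(\tau)/\hat F(\tau)\big).$$
Before thresholding, the difference from $w^*$ is $-(I-\Sigma/\kappa)u+\xi/\kappa$, and $\|I-\Sigma/\kappa\|\le1-\kappa^{-2}$. Lemma 6 and (4) give
$$\|u^+\|\le\Big(1-\frac1{2\kappa^2}+\frac{4C_1\zeta}f\Big)\|u\|+\frac{4C_1\zeta\sigma}\delta=\Big(1-\frac1{4\kappa^2}\Big)\|u\|+\frac{4C_1\zeta\sigma}\delta .$$
So $C_\kappa\log n$ steps give (P1) with $\varepsilon=C_\kappa\zeta\sigma/\delta$.

**Jump.** Let $A=[\tilde n^{-1/2}X_J,\ I]$. Let $K=O_\kappa(k)$ be the order of regularity that Theorem 2 requires for sparsity $2k$ and constant $2\kappa$. Apply (F1) and take a union bound over the choices of $K$ columns and $K$ rows. With probability at least $1-n^{-10}$, all $K$-sparse $v$ and $v'$ satisfy
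$$\big|\tilde n^{-1}\|X_Jv\|^2-\|v\|_\Sigma^2\big|\le\tfrac14\|v\|_\Sigma^2,\qquad \tilde n^{-1/2}\,|v'^TX_Jv|\le\tfrac14\|v'\|\,\|v\|_\Sigma .$$
Expanding the square shows that $A$ is $(2\kappa,K)$-regular.

By Lemma 11, $y_J=A(\sqrt{\tilde n}\,w^*,b)+e$, and the signal here is $2k$-sparse. Apply Theorem 2, and return the first block of its output divided by $\sqrt{\tilde n}$. This vector is $2k$-sparse and has error at most $C_\kappa q(S)$. Property (P4) follows by the same union bound as before, and Theorem 3 gives the error bound.

There are $O(\log n\log(np))$ stages, and each costs $\tilde O(np+pk^{\omega-1})$. ∎

## Appendix D. Proof of Theorem 5

### D.1 Lower Bound

By taking $c$ small, we may assume that $p$, and hence $n$, exceeds any fixed constant.

**Lemma 12.** *With probability at least $0.99$, $\|X\|\le n$ and the following holds. For all $a\in\mathbb R^n$ and $\iota\in\{0,1\}$, put $\nu=n^{-5}(\|a\|+\iota)$. Then either $\|X^Ta-\iota e_1\|\ge\nu$, or at least $p/4$ coordinates satisfy $|a_i|\ge\nu$.*

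*Proof.* The norm bound is (F1). Let $X'$ be $X$ without its first column, and let $j=\lceil p/4\rceil$. The distance from a row of $X'$ to the span of $j-1$ other rows is the norm of a standard Gaussian vector in dimension $p-j$. It is below $1/n$ with probability at most $n^{-(p-j)}$. There are at most $n^j$ such distances. So with probability at least $1-n^{2j-p}$, every $j$-sparse $a'$ satisfies
$$\|X'^Ta'\|\ge\|a'\|_\infty/n\ge n^{-3/2}\|a'\| .$$

Suppose both alternatives fail. Then $\nu>0$, and $a=a'+a''$ with $a'$ $j$-sparse and $\|a''\|\le\sqrt n\,\nu$. We get $\|X'^Ta'\|\le2n^{3/2}\nu$, and so $\|a\|\le3n^3\nu$. Also $\iota\le\nu+n\|a\|\le4n^4\nu$. Adding these bounds gives $n^5\nu\le7n^4\nu$, a contradiction. ∎

**The instance.** Fix such an $X$ and the coins of the algorithm. Let $L=R+1$ and $M=(nQ)^{10}$. For $t=1,\dots,L$, draw independently:

- $w^{(t)}\sim\mathcal N(0,I_p)$;
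- a set $B_t$ that contains each index independently with probability $\alpha/(20L)$;
- a vector $b^{(t)}$ that is standard Gaussian on $B_t$ and zero elsewhere.

Set
$$w^*=\sum_{t=1}^LM^{L+1-t}w^{(t)},\qquad b^*=\sum_{t=1}^LM^{L+1-t}b^{(t)} .$$
Let $y_{\le t}$ be the contribution of layers $1,\dots,t$ to $Xw^*+b^*$.

With probability at least $0.99$, the vectors $w^{(t)}$, $b^{(t)}$ and $\epsilon$ all have norm at most $n$. In that case $\|w^*\|,\|b^*\|\le2nM^L\le\Delta$, and
$$\|y-y_{\le t}\|\le4n^2M^{L-t}\quad\text{for all }t. \tag{7}$$
By Markov's inequality, $\|b^*\|_0\le\alpha n$ with probability at least $0.95$. So the pair is legal with probability at least $0.94$.

**A second run.** Run the algorithm again, but answer the queries of round $t$ using $y_{\le t}$ in place of $y$. In this run the queries of round $t$ depend only on layers $1,\dots,t-1$. The output map depends only on layers $1,\dots,L-1$.

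Let $\phi(y)=a^Ty+a_0$ be a query of round $t$ with $a\ne0$. Given the earlier layers and $B_t$, the value $\phi(y_{\le t})$ is Gaussian with standard deviation
$$M^{L+1-t}\big(\|X^Ta\|^2+\|a_{B_t}\|^2\big)^{1/2}.$$
By Lemma 12, this is at least $M^{L+1-t}n^{-5}\|a\|$, unless $B_t$ misses a specified set of at least $p/4$ indices. That event has probability at most $e^{-\alpha p/(80L)}\le(nQ)^{-3}$. Bounding the Gaussian density gives
$$\mathbb P\big(|\phi(y_{\le t})|\le4n^2M^{L-t}\|a\|\big)\le(nQ)^{-3}+4n^7/M\le5(nQ)^{-3}.$$
Outside this event, (7) implies that $\phi(y)$ and $\phi(y_{\le t})$ have the same sign.

Now let $a^Ty+a_0$ be the first coordinate of the output map of the second run. Given $\epsilon$, $B_L$ and the earlier layers, $a^Ty+a_0-w_1^*$ is Gaussian with standard deviation
$$M\big(\|X^Ta-e_1\|^2+\|a_{B_L}\|^2\big)^{1/2}.$$
The same argument with $\iota=1$ shows that it lies in $[-1,1]$ with probability at most $5(nQ)^{-3}$.

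There are at most $QR+1\le nQ$ of these bad events, so their total probability is at most $0.01$. If none occurs and (7) holds, the two runs coincide and the error exceeds $1$. Including the randomness of $X$, the algorithm succeeds with probability at most $0.03$. The pair $(w^*,b^*)$ is independent of $X$, $\epsilon$ and the coins. Hence some fixed legal pair has success probability at most $0.03/0.94<0.1$. ∎

### D.2 Upper Bound

With probability $1-o(1)$, condition (1) holds with $\sigma=1$ and $\delta=(1-\alpha)/2$. Use Descend and Select with $\hat\Sigma=I$ and $f=\delta/2$. By (6), each step contracts by a factor $O(\zeta)=n^{-\Omega(1)}$. So $O(1)$ steps give (P1), with $\varepsilon=O(\zeta)$.

A step needs two rounds. The first finds the signs of the residuals and their order by magnitude, and the second minimizes $\tau/\hat F(\tau)$. The update is then linear in $y$. Trim and Select likewise need $O(1)$ rounds. Starting from $w=0$, the steps alone reach error $O(\zeta)$ in $O(1+\log\Delta/\log n)$ rounds.

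For the bound in terms of $p$, set $\gamma=\log n/(8\tilde n)$. Replace Jump by random subset sampling, as in Fischler and Bolles (1981). Draw $n$ independent $\tilde n$-subsets of $S$, fit OLS on each, and apply Select to the fits.

Since $|S|\ge2\tilde n$, each subset avoids all indices with $|\eta_i|>q(S)$ with probability at least
$$(1-2\gamma)^{\tilde n}\ge e^{-4\gamma\tilde n}=n^{-1/2}.$$
So some subset avoids them, except with probability $e^{-\sqrt n}$. By (F1), its fit has error $O(q(S))$, except with probability $n^{-10}$. Property (P2) and the union bound of Appendix B now give (P4).

By Theorem 3, $O(1+1/\gamma)=O(1+p/\log n)$ stages suffice. Each takes $O(1)$ rounds of $O(n^3)$ comparisons. Using whichever of the two methods needs fewer rounds proves (b). ∎

## Appendix E. Some Concentration Results

**(F1)** (Davidson and Szarek, 2001.) Let $G$ be an $a\times b$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\big|\|Gv\|-\sqrt a\big|\le\sqrt b+t$.

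**(F2)** (Vershynin, 2018, Section 4.6.) Let $\Phi$ have $m$ rows and independent uniform entries $\pm m^{-1/2}$, and let $\rho\in(0,1)$. On a fixed subspace of dimension $d$, $\Phi$ preserves all squared norms up to a factor $1\pm\rho$ with probability at least $1-2e^{Cd-c\rho^2m}$.

**(F3)** Let $\chi$ range over a class of $\{0,1\}$-valued functions of VC dimension $d\ge1$. For fixed points $z_i$, reals $a_i$ and independent random signs $\varsigma_i$,
$$\mathbb E\sup_\chi\Big|\sum_i\varsigma_ia_i\chi(z_i)\Big|\le C\sqrt d\,\|a\| .$$
This is Dudley's inequality combined with the VC covering bound (Vershynin, 2018, Chapter 8), applied to the probability measure with weights proportional to $a_i^2$.
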